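# Verifying Hierarchical ASP Programs with Conditional Sums: Decidability and the Vicious Circle Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a hybrid answer set program with conditional sums over unbounded integers can be verified for all inputs at once. Our inputs are labelled trees of arbitrary size. Our programs use unary predicates with unrestricted negation, disjunction and recursion. Numbers that a program tests may only be summed upwards through a fixed number of ranks. Numbers that it never tests may be defined by sums that recurse on one argument, to any depth and in any direction. Under the semantics of Cabalar, Fandinno, Schaub and Wanko, which follows the vicious circle principle, we prove that it is decidable whether a polynomial identity holds in all stable models on all inputs. The proof rests on a version of Parikh's theorem that preserves linear spans. We also show that the principle is necessary. Consider any semantics that compares a positive sum with a positive bound soundly, by values only, and independently of the unit of measurement. If it departs from the principle on one such comparison, as Ferraris' semantics does, then verification is undecidable, already on trees of depth one.

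## 1 Introduction

Many regulations mix defaults and exceptions with arithmetic, which makes them natural applications of hybrid Answer Set Programming (ASP). The logic of Here-and-There with constraints ($HT_C$; [12]) provides defaults for numeric variables. Cabalar, Fandinno, Schaub and Wanko [8] added aggregates over such variables, which are now available in the system *flingo* [11]. Their motivating rule is

$$\mathit{total}(R) := \mathit{sum}\{\mathit{tax}(P):\mathit{lives}(P,R)\}\ \leftarrow\ \mathit{region}(R). \tag{1}$$

Their semantics follows the *vicious circle principle* of Gelfond and Zhang [17]: a sum can be used only after all of its elements are founded. A competing semantics, which generalizes that of Ferraris [16], was given in [9].

The author of a rule like (1) wants the program to be right for every population and all amounts. Is every payment counted exactly once? Does a revised encoding always compute the same totals as the old one? A solver answers such questions for one input at a time. The characterization of strong equivalence in [10] concerns ground programs, and the first-order semantics in [7, 15] do not come with decision procedures.

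There are three obstacles. First, the inputs and the integers are both unbounded. Second, stability quantifies over all smaller valuations, each with its own partial sums. Third, iterated sums produce polynomial and exponential quantities, which linear arithmetic cannot describe.

We overcome these obstacles for *hierarchical programs*. They have unary predicates, run on trees, and restrict the flow of those numbers that they test. They include (1) when each person lives in one region, as well as recursive sums along hierarchies of unbounded depth. Theorem 1 shows that their verification is decidable under the semantics of [8]. Its main ingredient, Theorem 2, computes the linear span of a weighted tree automaton under nested counting constraints.

Theorem 3 is a converse. Under three natural requirements, every semantics with a decidable verification problem obeys the vicious circle principle on positive sums with positive lower bounds. A principle usually defended by its intuitive appeal is thus forced by a computational requirement.

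## 2 Conditional linear constraints in $HT_C$

We recall the finite linear fragment of [8]. A *valuation* is a partial function that assigns integers to numeric variables and the value *true* to propositional ones. An *interpretation* is a pair $\langle h,t\rangle$ of valuations with $h\subseteq t$.

A *linear term* $\lambda$ is an integer $d$ or a product $d\cdot x$. A *conditional term* has the form $(\lambda|\lambda'\colon\varphi)$, where the *condition* $\varphi$ is a formula that is *condition-free*, that is, has no conditional terms. A *constraint* is an inequality $\alpha\le\beta$ between finite sums of terms of both kinds. Formulas are built from constraints, propositional variables and $\bot$ with $\wedge,\vee,\to$. We write $\neg\varphi$ for $\varphi\to\bot$, $\alpha=\beta$ for two inequalities, and $\mathit{def}(\alpha)$ for $\alpha\le\alpha$.

We abbreviate $\langle t,t\rangle\models\varphi$ by $t\models\varphi$. An interpretation $\langle h,t\rangle$ evaluates $(\lambda|\lambda'\colon\varphi)$ to

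$$\lambda\ \text{ if }\langle h,t\rangle\models\varphi,\qquad \lambda'\ \text{ if }t\not\models\varphi,\qquad \text{undefined otherwise.} \tag{2}$$

It satisfies a constraint if, after this evaluation, all terms have values in $h$ and the inequality holds. It satisfies a propositional variable if $h$ makes it true. The clauses for $\bot,\wedge,\vee$ are classical. Finally, $\langle h,t\rangle\models\varphi\to\psi$ if $\langle u,t\rangle\models\varphi$ implies $\langle u,t\rangle\models\psi$ for both $u\in\{h,t\}$.

Satisfaction is *persistent*: $\langle h,t\rangle\models\varphi$ implies $t\models\varphi$ [8, Proposition 1]. A valuation $t$ is a *stable model* of a theory $\Gamma$ if $t\models\Gamma$ and no $h\subsetneq t$ has $\langle h,t\rangle\models\Gamma$.

Multiset sums and assignments are abbreviations:

$$\begin{aligned}
\mathit{sum}\{\lambda_1:\varphi_1,\dots,\lambda_n:\varphi_n\}\quad&\text{for}\quad \textstyle\sum_i(\lambda_i|0\colon\varphi_i\wedge\mathit{def}(\lambda_i)),\\
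x:=\alpha\quad&\text{for}\quad\neg\neg\mathit{def}(\alpha)\wedge(\mathit{def}(\alpha)\to x=\alpha).
\end{aligned}$$

The vicious circle principle is the third case of (2). We use it through the following counterpart of the reduct in [17].

**Proposition 1.** *An interpretation $\langle h,t\rangle$ satisfies a constraint $c$ iff*

1. *$t\models c$,*
2. *$\langle h,t\rangle$ satisfies every condition of $c$ that $t$ satisfies, and*
3. *$h$ defines all variables that remain in $c$ when its conditional terms are evaluated in $\langle t,t\rangle$.*

Hence the stability test needs no arithmetic once the truth values of all constraints in $t$ are known.

## 3 Hierarchical programs

Fix a finite set of labels, each with a *rank* in $\mathbb N$. A *hierarchy* is a finite ordered labelled tree, with no bound on its depth or degree. An *input relation* is any relation on nodes defined in monadic second-order logic (MSO) from the labels, the child relation and the sibling order.

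One input relation has a special role. We write $\mathit{sub}(w,v)$ if $w$ is a proper descendant of $v$ and all nodes on the path from $v$ to $w$, except $v$, have smaller rank than $v$. For each $w$ and each rank, at most one $v$ of that rank satisfies $\mathit{sub}(w,v)$.

Programs use unary predicate symbols and two kinds of numeric symbols, called *tested* and *derived*. Tested symbols are unary. Capital letters range over nodes.

**Definition 1.** *Base formulas* are built with connectives and quantifiers from $\bot$, input relations, atoms $p(X)$ and local constraints. A *local constraint* at $X$ is an inequality between sums of expressions of the forms

$$\lambda(X),\qquad(\lambda(X)|\lambda'(X)\colon\varphi(X)),\qquad \mathit{sum}\{\lambda(Y):\mathit{sub}(Y,X)\wedge\varphi(X,Y)\}.$$

Here each linear term is $d$ or $d\cdot x(\cdot)$ with $x$ tested, and $\varphi$ is a condition-free base formula with at most the free variables shown.

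A local constraint thus relates the numbers at one node to sums collected below it. Truth values, unlike numbers, may be passed between arbitrary nodes.

**Definition 2.** A *hierarchical program* $\Pi$ consists of a finite set $\Gamma$ of closed base formulas and, for each derived symbol $f$, exactly one rule

$$f(X,\bar Z):=\mathit{sum}\{\lambda_1:\psi_1\}+\dots+\mathit{sum}\{\lambda_m:\psi_m\}\ \leftarrow\ \beta(X,\bar Z). \tag{3}$$

Each sum ranges over one variable $Y$. Each $\lambda_i$ is $d$, or $d\cdot x(Y)$ with $x$ tested, or $d\cdot g(Y,\bar Z)$ with $g$ derived. The $\psi_i(X,Y,\bar Z)$ are condition-free base formulas, and $\beta$ is a base formula. The parameter tuple $\bar Z$ is common to all rules and may be empty.

Rules (3) may be mutually recursive and need not respect ranks or the tree order.

For a hierarchy $T$, the ground theory $\Pi[T]$ is obtained by instantiating rules and sums over the nodes of $T$. Quantifiers become finite conjunctions and disjunctions, and input atoms become $\top$ or $\bot$. Its variables are the *base variables* $p(v)$ and $x(v)$ and the *derived variables* $f(v,\bar z)$.

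As an example, let persons have rank 0 and regions rank 1, allow regions inside regions, and read $\mathit{lives}$ as $\mathit{sub}$. Then the universal closures of (1) and of the following rules are base formulas:

$$\begin{aligned}
\mathit{def}(\mathit{due}(P))&\leftarrow \mathit{person}(P)\\
\mathit{tax}(P):=\mathit{due}(P)&\leftarrow \mathit{person}(P)\wedge\neg\mathit{exempt}(P)\\
\mathit{exempt}(P)&\leftarrow \mathit{due}(P)\le100\wedge\mathit{lives}(P,R)\wedge\mathit{child}(R,S)\wedge\mathit{total}(S)\ge10^6.
\end{aligned}$$

The first lets the amounts due range over all integers. The last waives small amounts when the enclosing region is rich, and makes the program recursive through (1). We may add the derived symbols

$$\begin{aligned}
\mathit{rev}(R)&:=\mathit{sum}\{\mathit{total}(Y):Y=R\}+\mathit{sum}\{\mathit{rev}(Y):\mathit{child}(Y,R)\}\ \leftarrow\ \mathit{region}(R)\\
\mathit{paid}(R)&:=\mathit{sum}\{\mathit{tax}(Y):\top\}\ \leftarrow\ \mathit{root}(R).
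\end{aligned}$$

Provided that the root is a region and persons are leaves, we expect $\mathit{rev}$ and $\mathit{paid}$ to agree at the root.

Such claims are expressed by *specifications* $\chi(\bar X)\Rightarrow Q=0$. Here $\chi$ is a base formula, and $Q$ is a rational polynomial in numeric symbols applied to variables from $\bar X$. A program $\Pi$ *meets* the specification if $Q$ vanishes for every hierarchy $T$, every stable model $t$ of $\Pi[T]$ and all nodes $\bar v$ with $t\models\chi(\bar v)$. Undefined values count as $0$ in $Q$.

**Theorem 1.** *Under the semantics of Section 2, it is decidable whether a hierarchical program meets a specification.*

**Corollary 1.** *For hierarchical programs under this semantics, one can*

1. *decide whether there is a stable model on some hierarchy;*
2. *decide whether a closed base formula holds in all stable models on all hierarchies;*
3. *decide whether two programs give equal values to an output symbol (counting undefined values as $0$) whenever their stable models on the same hierarchy agree on given predicates and tested symbols;*
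4. *compute, for a given $\chi$ and degree bound, a basis of all $Q$ for which $\chi\Rightarrow Q=0$ is met.*

These results also apply to inputs of bounded treewidth, since the domain and relations of such a structure are MSO-definable in a labelled tree [3]. Placing that tree, with rank 0 throughout, below a root of rank 1 lets tested sums range over the whole structure.

## 4 From stable models to guarded terms

We first describe the derived values. Let $t_0$ be a valuation of the base variables. A derived variable is *active* if $t_0$ satisfies the body of its ground rule. An element $\lambda:\psi$ of a sum in that rule is *active* if $t_0\models\psi$ and the variable of $\lambda$, if any, is defined in $t_0$ or is an active derived variable. The *dependency graph* has an arc from each active variable to each derived variable in one of its active elements.

**Proposition 2.** *Let $t_0$ be the restriction of $t$ to the base variables. Then $t$ is a stable model of $\Pi[T]$ iff*

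1. *$t_0$ is a stable model of $\Gamma[T]$,*
2. *the dependency graph is acyclic, and*
3. *$t$ defines exactly the active derived variables, each as the sum of its active elements.*

By Proposition 1, the first two items depend only on truth values. By the third, derived values are weighted path counts. We now separate this finite-state information from the arithmetic.

**Definition 3.** A *guarded signature* is a finite signature $\Sigma$ in which some unary symbols are *guards*. Each guard $g$ has a *level* in $\mathbb N$ and a Presburger-definable set $S_g\subseteq\mathbb N^\Sigma$. The *scope* of an occurrence of $g$ in a term consists of the occurrences strictly below it, after deleting every subterm there whose root is a guard of at least the same level. A term is *admissible* if, for every occurrence of a guard $g$, the vector of symbol counts in its scope lies in $S_g$.

A *linear representation* $\mu$ of $\Sigma$ consists of a finite-dimensional rational vector space $V$ and a multilinear map $V^j\to V$ for each symbol of arity $j$. It assigns a value $\mu(s)\in V$ to every term $s$. This is the usual algebraic form of a weighted tree automaton.

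**Proposition 3.** *From a hierarchical program $\Pi$, a base formula $\chi$ and a degree bound, one can compute a guarded signature, a linear representation $\mu$, and linear forms $\ell_Q$ depending linearly on $Q$, with the following property. For every $Q$ within the degree bound, $\Pi$ meets $\chi\Rightarrow Q=0$ iff $\ell_Q(\mu(s))=0$ for all admissible terms $s$.*

## 5 Linear spans under counting constraints

Without $\mu$, we could use Parikh's theorem [23] and keep one term for each vector of symbol counts. This loses too much: the terms $a(b(\varepsilon))$ and $b(a(\varepsilon))$ have equal counts but may have independent values. We need simple terms that still span all values with the given counts.

A *shape* is a term built from non-guard symbols and an extra constant $\square$. A *filled shape* has a $\Sigma$-term, called a *filler*, attached to each $\square$. Two filled shapes are *rearrangements* of each other if their shapes have the same symbol counts and their multisets of fillers coincide.

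A *context* is a shape with one additional open leaf, so that contexts can be composed. A *pattern* $P$ is a shape with additional unary symbols $\xi_1,\dots,\xi_r$, each occurring once, together with contexts $C_1,\dots,C_r$. For $n\in\mathbb N^r$, its *instance* $P(n)$ replaces each $\xi_i$ by $C_i^{n_i}$.

**Proposition 4.** *From $\Sigma$ and $d\ge1$ one can compute finitely many patterns such that, in every linear representation of dimension $d$, the value of each filled shape is a linear combination of values of rearrangements whose shapes are instances of these patterns.*

The proof uses the following form of Shirshov's height theorem [27]; explicit bounds are given in [5]. Call a word over an ordered alphabet *$k$-divisible* if it has a factorization $u_0u_1\cdots u_ku_{k+1}$ in which every nontrivial permutation of $u_1,\dots,u_k$ gives a lexicographically smaller word. The theorem provides a number $H$, computable from $k$ and the size of the finite alphabet, such that every word that is not $k$-divisible is a product of at most $H$ powers of words of length at most $k$.

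On a pattern, a guard only constrains finitely many exponents. A larger linear representation can enforce that constraint by building all the powers simultaneously. This removes one level of guards at a time.

**Theorem 2.** *Given a guarded signature and a linear representation $\mu$, one can compute a basis of the span of $\{\mu(s): s\text{ admissible}\}$.*

Together with Proposition 3, this yields Theorem 1.

## 6 Semantics that admit vicious circles

The *definedness* semantics of [9], which generalizes that of Ferraris, selects $\lambda'$ in the third case of (2). It then requires a constraint to hold at both $\langle h,t\rangle$ and $\langle t,t\rangle$. We treat it as one member of a larger family.

An *aggregate semantics* is a relation $\models^*$ defined like $\models$ except on constraints $c$ with conditional terms. There we require only that $\langle t,t\rangle\models^*c$ iff $t\models c$, and that $\langle h,t\rangle\models^*c$ implies $t\models c$. Stable models are defined as before. Consider a ground atom

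$$\mathit{sum}\{\lambda_1:\varphi_1,\dots,\lambda_n:\varphi_n\}\ge y. \tag{4}$$

An interpretation $\langle h,t\rangle$ is *positive* for (4) if $h(y)>0$ and $t(\lambda_i)>0$ whenever $t\models\varphi_i\wedge\mathit{def}(\lambda_i)$. Its *profile* is the triple $(s,\sigma,h(y))$. Here $s$ and $\sigma$ add up the values $t(\lambda_i)$ for which $\varphi_i\wedge\mathit{def}(\lambda_i)$ holds in $\langle h,t\rangle$ and in $t$, respectively.

**Definition 4.** An aggregate semantics is *regular* if there is a set $F$ of integer triples such that

1. a positive interpretation satisfies (4) iff its profile is in $F$;
2. every $(s,\sigma,b)\in F$ has $0<b\le s\le\sigma$;
3. $F$ is closed under multiplication by positive integers.

The first item says that only values matter. The second is soundness: the founded part of the sum must reach the bound. The third says that a justification in euros remains one in cents. We do not assume that $F$ is monotone or computable.

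The semantics of Section 2 is regular, and its set $F$ consists of the triples in item 2 with $s=\sigma$. The definedness semantics accepts all triples in item 2. Many others lie in between, such as the one requiring $2s\ge\sigma+b$.

Call a hierarchy *flat* if it consists of a root of rank 1 and leaves of rank 0.

**Theorem 3.** *Let $\models^*$ be a regular aggregate semantics whose set $F$ contains a triple with $s<\sigma$. Then it is undecidable whether a hierarchical program has a $\models^*$-stable model on some hierarchy. This holds even for flat hierarchies and programs without derived symbols.*

Consequently, no computable translation from such a semantics to that of Section 2 maps hierarchical programs to hierarchical programs and preserves the existence of a stable model on some hierarchy. This concerns non-ground programs and does not exclude translations applied after grounding.

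Theorem 3 attacks the tested part of a program, and its proof uses disjunction. Under the definedness semantics the derived part is undecidable on its own, because a vicious circle acts as a test for zero.

**Proposition 5.** *Under the definedness semantics, the existence of a stable model on some flat hierarchy is undecidable for programs consisting only of rules (3).*

## 7 Discussion

The vicious circle principle is used twice in the proof of Theorem 1. It removes arithmetic from the stability test, and it prevents recursive assignments from acting as equations to be solved. Theorem 3 and Proposition 5 show that each use matters. Alviano and Leone [2] showed that the principle has benefits for the complexity of ground programs. For hierarchical programs over all inputs, it makes the difference between decidability and undecidability.

Several ingredients come from earlier work. Stable models on tree-like structures were expressed in MSO in [19]. Counting constraints on words and trees were studied in [21, 26], where existential use is already shown to be decidable and use under set quantifier alternation undecidable. Sums of unboundedly many integer vectors, and their nestings, are handled in [24, 20]. Theorem 2 without guards is the classical equivalence test for weighted tree automata [25]. For words, linear representations under the constraint of one counter are studied in [1], with the stronger aim of computing Zariski closures.

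The proof of Proposition 4 applies Shirshov's method of rewriting by multilinear identities to trees; its unweighted analogue for words is Parikh-boundedness [6]. Theorem 3 uses saturation [14] and, as in [4], obtains multiplication from sums of equal values. Equivalence of non-recursive aggregate queries over arbitrary databases is treated in [13].

We know of no earlier result that combines linear representations with nested counting constraints. Nor do we know of a decision procedure for recursive non-ground programs with sums over constraint variables, or of a characterization of the vicious circle principle by decidability.

The restrictions on numbers cannot simply be dropped, even under the principle.

- Derived symbols compute arbitrary polynomials in label counts, as the proof of Proposition 5 shows. Testing them, or allowing specifications $Q\ge0$, therefore expresses Hilbert's tenth problem.
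- The guessing part in the proof of Theorem 3 expresses multiplication once we can state that all weights in a class equal a value at the root. An equation between tested values at different nodes does this. So do $\mathit{min}$ and $\mathit{max}$ together, and Theorem 1 covers neither of these aggregates. It does cover $\mathit{count}$, as a sum of ones.

Our algorithm is non-elementary, and we make no claim of practicality. The complexity for rule-based fragments with few ranks remains open.

## A Proofs of results

**Proof of Proposition 1.** If item 2 fails, some conditional term is undefined by (2), so $\langle h,t\rangle\not\models c$. If item 2 holds, persistence shows that $\langle h,t\rangle$ and $t$ satisfy the same conditions of $c$. They therefore select the same linear terms. Since $h\subseteq t$, the resulting inequality holds in $h$ iff it holds in $t$ and $h$ defines its variables. ∎

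**Proof of Proposition 2.** Consider a ground instance $y:=\alpha\leftarrow\beta$ of (3) that $t$ satisfies. Every condition in $\alpha$ includes the definedness of its term, so $t\models\mathit{def}(\alpha)$. Proposition 1 then gives:

(∗) $\langle h,t\rangle$ violates the instance iff it satisfies $\beta$ and every condition of $\alpha$ that $t$ satisfies, while $h$ leaves $y$ undefined.

Let $t$ be stable. Suppose that $h_0\subsetneq t_0$ and $\langle h_0,t_0\rangle\models\Gamma[T]$. Adding all derived values of $t$ to $h_0$ gives $h\subsetneq t$ with $\langle h,t\rangle\models\Pi[T]$ by (∗), a contradiction. So $t_0$ is stable.

Active variables are defined because $t$ is a model. Deleting all inactive variables from $t$ gives a model $\langle h,t\rangle$ by (∗), so they are undefined. The equations of item 3 now follow from $t\models\Pi[T]$.

If the dependency graph has a cycle, delete its variables from $t$ to obtain $h$. The rule of each deleted variable has a condition that holds in $t$ but not in $\langle h,t\rangle$. By (∗), $\langle h,t\rangle$ is a model, again a contradiction.

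Conversely, items 1 and 3 give $t\models\Pi[T]$. If $\langle h,t\rangle\models\Pi[T]$, then $h$ contains $t_0$ by item 1. Induction along the acyclic graph, using (∗), shows that $h$ defines every active variable. Hence $h=t$. ∎

For an MSO formula $\vartheta(W_1,\dots,W_k)$ on terms and integers $d_1,\dots,d_k$, call the function

$$s\ \mapsto\sum_{\bar W:\ s\models\vartheta(\bar W)}\ \prod_{i=1}^k d_i^{|W_i|}\qquad(\text{with }0^0=1)$$

an *MSO sum*. For $k=0$, this is the indicator function of a sentence. The following fact is standard.

**Lemma 1.** *Products of MSO sums are MSO sums. Every MSO sum can be effectively written as $\ell(\mu(s))$ for a linear representation $\mu$ and a linear form $\ell$.*

*Proof.* For a product, conjoin the formulas using disjoint set variables. By [28], one can compute a complete deterministic bottom-up tree automaton for $\vartheta$ over the alphabet $\Sigma\times\{0,1\}^k$. Let $\delta$ be its transition function and take its states as a basis of $V$. Let a symbol $a$ map basis vectors $q_1,\dots,q_j$ to

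$$\sum_{\epsilon\in\{0,1\}^k}\Big(\prod_i d_i^{\epsilon_i}\Big)\,\delta((a,\epsilon),q_1,\dots,q_j).$$

By induction, the coefficient of $q$ in $\mu(s)$ is the total weight of the tuples $\bar W$ that lead to $q$. Let $\ell$ add the coefficients of the accepting states. ∎

**Proof of Proposition 3.** We proceed in four steps.

*Encoding.* Let $\Phi$ be the finite set of the following formulas in one free variable, up to renaming:

- (i) all $p(X)$, all $\mathit{def}(x(X))$ with $x$ tested, and all local constraints in $\Pi$ or $\chi$, including those inside conditions;
- (ii) the conditions $\varphi(X)$ of the conditional terms in these constraints;
- (iii) for each $\mathit{sum}\{\lambda(Y):\mathit{sub}(Y,X)\wedge\varphi(X,Y)\}$ in these constraints and each rank $r$, the formula $\exists X(\mathit{rank}_r(X)\wedge\mathit{sub}(Y,X)\wedge\varphi(X,Y))$.

A *colour* consists of a label, a subset of $\Phi$ claimed to be true, and a subset of the variables $\bar X$, which mark the node.

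The signature has a constant $\varepsilon$ and a binary symbol for building lists. For each colour $a$, it has a guard $a$ whose level is the rank of the label. It also has unary non-guard *digits* $(a,x,+)$ and $(a,x,-)$ for each tested $x$. A node of colour $a$ is encoded by the guard $a$, followed by a chain of digits of colour $a$, followed by the list of the encodings of its children.

A term is *well formed* if it encodes a tree in this way, each variable of $\bar X$ marks exactly one node, and $x$-digits occur only at nodes claiming $\mathit{def}(x(X))$. Such a term determines a hierarchy $T$, nodes $\bar v$ and a base valuation $t_0$. Predicates and definedness are read from the colours. A defined $x(v)$ is the number of positive minus the number of negative $x$-digits at $v$.

The term is *truthful* if each node claims exactly the formulas of $\Phi$ that $t_0$ satisfies there. Every triple $T,\bar v,t_0$ has a truthful encoding. Well-formedness is MSO-definable on terms. So is the structure of $T$, and hence every input relation.

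*Guards.* Let $v$ have colour $a$ and rank $r$. Apart from list symbols, its scope consists of its own digits and of the guards and digits of all $w$ with $\mathit{sub}(w,v)$. Its own digits are the only ones of colour $a$. So the values at $v$ are linear functions of the symbol counts in the scope.

For each sum in a local constraint, add up $\lambda(w)$ over the nodes $w$ in the scope that claim the corresponding formula (iii) for rank $r$. This too is linear in the counts. An undefined $\lambda(w)$ has no digits and correctly contributes $0$. If the claims (iii) are correct, the result is the value of the sum at $v$, since $v$ is the only node of rank $r$ with $\mathit{sub}(w,v)$.

Evaluate each local constraint at $v$ using these values and the claims (ii). Count it as false if a remaining linear term has a variable claimed to be undefined. Let $S_a$ be the set of count vectors for which every result agrees with the claim in $a$. This set is Presburger-definable.

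For a base formula $\varphi$, let $\varphi^t$ be the classical MSO formula obtained by replacing its atoms of kind (i) with the corresponding tests on colours. Let $\mathit{Cons}$ say that each formula $\varphi$ of kind (ii) or (iii) is claimed exactly where $\varphi^t$ holds.

A well-formed term is truthful iff it is admissible and satisfies $\mathit{Cons}$. The forward direction holds by construction. For the converse, claims about predicates are correct by the definition of $t_0$, and admissibility makes those about condition-free constraints correct. Then $\mathit{Cons}$ makes the claims (ii) and (iii) correct, as these formulas are condition-free. Finally, admissibility makes the claims about the remaining constraints correct.

*Stability.* A valuation $h\subseteq t_0$ is determined by the variables it defines. We represent it by a tuple $\bar H$ of node sets, one for each predicate and tested symbol. We define MSO formulas $\varphi^h(\bar H)$ that express $\langle h,t_0\rangle\models\varphi$ on truthful terms.

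An atom $p(X)$ becomes $X\in H_p$, and input atoms and $\bot$ are unchanged. The translation commutes with $\wedge,\vee,\forall,\exists$, and

$$(\varphi\to\psi)^h=(\varphi^h\to\psi^h)\wedge(\varphi^t\to\psi^t).$$

For a local constraint $c$, let $c^h$ state the three items of Proposition 1. Item 1 is $c^t$. Item 2 says $\psi^t\to\psi^h$ for each condition $\psi$ of $c$, universally quantified over $Y$ in the case of a sum. This is not circular, because conditions are condition-free. Item 3 consists of membership tests in $\bar H$, guarded by the formulas $\psi^t$ or their negations. Correctness follows by induction.

Thus the stability of $t_0$ is expressed by the MSO sentence saying that $\Gamma^t$ holds and no $\bar H$ representing a proper subset of $t_0$ satisfies $\Gamma^h$.

Activity and the arcs of the dependency graph are definable through $(\cdot)^t$. Arcs preserve the parameters $\bar z$. For fixed $\bar z$, a set of derived variables is a tuple of node sets. Hence acyclicity, for all $\bar z$, is MSO-definable as well.

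Let $\mathit{Good}$ be the conjunction of well-formedness, $\mathit{Cons}$, stability, acyclicity, and $\chi^t$ at the marked nodes. By Proposition 2, the admissible terms satisfying $\mathit{Good}$ encode exactly the triples $T,\bar v,t_0$ for which $t_0$ extends to a stable model $t$ with $t\models\chi(\bar v)$. This extension is unique.

*Values.* We show that, on these terms, every numeric term that can occur in $Q$ is given by an MSO sum. For $x(v)$, sum over the choices of one $x$-digit at $v$. Two set variables with weights $1$ and $-1$ record its sign.

For a derived variable $f(v,\bar z)$, fix and suppress the marked nodes $\bar z$. Index the sums in the rules (3) by $e$, and let $\lambda_e$ be the term of sum $e$, with coefficient $d_e$. Say that $(e,w)$ *feeds* an active variable if sum $e$ occurs in its rule and the element for $Y=w$ is active there. Write $(e,w)\leadsto(e',w')$ if $\lambda_e=d_e\cdot g(Y)$ with $g$ derived and $(e',w')$ feeds $g(w)$. A cycle of $\leadsto$ would give a cycle in the dependency graph, so $\leadsto$ is acyclic.

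Unfold the equations of Proposition 2. This writes $f(v)$ as a sum over all $\leadsto$-paths whose first pair feeds $f(v)$ and whose last pair has no derived symbol in its term. A path contributes the product of its coefficients $d_e$. If its last pair is $(e,w)$ with $\lambda_e=d_e\cdot x(Y)$, it has the further factor $x(w)$. The sum is empty if $f(v)$ is inactive.

In an acyclic graph, a path is determined by its vertex set. Moreover, a nonempty set is the vertex set of a path iff any two of its members are joined, in one direction, by a path inside the set. So the paths above correspond bijectively to an MSO-definable family of tuples $(W_e)_e$, where $W_e$ contains the nodes $w$ with $(e,w)$ on the path. The product of the coefficients is $\prod_e d_e^{|W_e|}$, and the factor $x(w)$ is obtained by choosing a digit as before. Thus $f(v)$ is an MSO sum.

By Lemma 1, the indicator of $\mathit{Good}$ times any monomial in these MSO sums has a linear representation and a linear form. Let $\mu$ be the direct sum of these representations over all monomials within the degree bound. Let $\ell_Q$ combine their forms with the coefficients of $Q$. For admissible $s$, the number $\ell_Q(\mu(s))$ is the value of $Q$ in the encoded stable model if $s\models\mathit{Good}$, and is $0$ otherwise. ∎

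**Proof of Proposition 4.** Whenever we move part of a shape, its fillers move with it. So every step produces rearrangements.

*Bounding the branching.* Order the symbols, and compare shapes lexicographically by their prefix notation. The notation of one shape is never a proper prefix of that of another.

Suppose that a shape has pairwise disjoint subterms $s_0>s_1>\dots>s_d$, occurring in this order from left to right. The value of the filled shape is multilinear in the values at these $d+1$ positions. The signed sum over all their permutations is an alternating map in $d+1$ vectors of a $d$-dimensional space, so it vanishes. The original value is therefore a linear combination of the values for nontrivial permutations.

Each such permutation places a smaller subterm at the first position it changes, and so gives a smaller shape. There are finitely many shapes with given symbol counts. By induction, we may assume that no decreasing sequence of this kind exists.

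Call a subterm *small* if its height is at most $d$, and *large* otherwise. There are finitely many small shapes; let $M$ be the number of $(d+1)$-element sets of them. Every large subterm contains such a set, with one subterm of each height $0,\dots,d$.

If there were more than $dM$ disjoint large subterms, then $d+1$ of them would contain the same set. Choosing its $i$-th largest member inside the $i$-th of these subterms from the left would give a decreasing sequence, which we have excluded.

Call a position large if its subterm is. We have shown that at most $dM$ large positions have no large child. Hence at most $dM$ have two or more large children. The remaining large positions form at most $2dM$ chains. Each chain is a word over the finite alphabet of contexts that consist of one symbol with one open argument and small other arguments. Outside the chains, the shape has computably bounded size.

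*Making the chains periodic.* A filled context acts on $V$ as a $d\times d$ matrix. For $k=d^2+1$, any such matrices satisfy

$$\sum_{\pi\in S_k}\operatorname{sgn}(\pi)\,A_{\pi(1)}\cdots A_{\pi(k)}=0,$$

because the left side is alternating in $k$ elements of a $d^2$-dimensional space.

Order the alphabet of contexts. If a chain is $k$-divisible, this identity replaces it by a linear combination of lexicographically smaller chains with the same letters. The rest of the shape is unaffected. By induction, we may assume that no chain is $k$-divisible.

By Shirshov's theorem, each chain is then a product of at most $H$ powers of words of length at most $k$. Replacing each power by a symbol $\xi_i$ gives a pattern of computably bounded size. We output all patterns within that bound. ∎

**Proof of Theorem 2.** Assume $V\neq0$ and use induction on the number of distinct levels. If there are no guards, the required span is the least subspace closed under all operations, by multilinearity. Starting from $0$, apply the operations to tuples of basis vectors until the dimension stops growing.

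Otherwise, call the guards of least level *low*. The scope of a low guard contains no guards. Its argument is therefore a filled shape whose fillers have guards at their roots, and its scope consists of the symbols of that shape other than $\square$.

*Normal terms.* Take the patterns of Proposition 4 for $d=\dim V$. Call a term *normal* if the shape below each low guard is an instance of one of them.

Rearranging the argument of one low guard leaves the shapes below all other low guards unchanged. It also preserves the sequence of guards above every occurrence, and hence the symbol counts of all scopes. The value of the whole term is linear in the value of that argument. Applying Proposition 4 to the low guards one after another thus shows that the normal admissible terms have the same span as all admissible terms.

*A signature without low guards.* Let $g$ be a low guard and $P$ a pattern with contexts $C_1,\dots,C_r$. The symbol counts of $P(n)$ are affine in $n$. So the set of $n$ for which they lie in $S_g$ is Presburger-definable. By [18], it is effectively a finite union of sets

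$$L=n^0+\mathbb N n^1+\dots+\mathbb N n^q\subseteq\mathbb N^r.$$

For each resulting triple $\tau=(g,P,L)$, put $U_\tau=\mathrm{End}(V)^{\otimes r}$ and introduce the following non-guard symbols.

- The constant $\mathit{start}_\tau$ has value $I\otimes\dots\otimes I\in U_\tau$.
- For $1\le j\le q$, the symbol $\mathit{step}_{\tau,j}$ has one argument in $U_\tau$ and one *filler argument* in $V$ for each $\square$ in $C_1^{n^j_1},\dots,C_r^{n^j_r}$. It maps $\bigotimes_iA_i$ to $\bigotimes_iA_iD_i$, where $D_i$ is the matrix of $C_i^{n^j_i}$ with the given fillers.
- The symbol $\mathit{end}_\tau$ has one argument in $U_\tau$ and one filler argument for each $\square$ in $P(n^0)$. It maps $\bigotimes_iA_i$ to the value of the filled $g(P)$ with $\xi_i$ interpreted as $A_iD_i$, where now $D_i$ is the matrix of the filled $C_i^{n^0_i}$.

These maps are well defined and multilinear, since each $A_i$ and each filler is used exactly once. Let $\Sigma'$ consist of the new symbols and all old symbols except the low guards.

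We give the terms of $\Sigma'$ sorts. The results of $\mathit{start}_\tau$ and $\mathit{step}_{\tau,j}$ have sort $\tau$. Those of the remaining guards and of $\mathit{end}_\tau$ have sort *guarded*, and those of the other old symbols have sort *plain*. Old symbols accept plain and guarded arguments, filler arguments must be guarded, and arguments in $U_\tau$ must have sort $\tau$.

Put $V'=V_{\mathrm{plain}}\oplus V_{\mathrm{guarded}}\oplus\bigoplus_\tau U_\tau$, where the first two summands are copies of $V$. Extend every operation by zero on summands of the wrong sort. This defines a linear representation $\mu'$ in which ill-sorted terms have value $0$. Let $\rho\colon V'\to V$ be the identity on both copies of $V$ and zero elsewhere.

*Decoding.* A well-sorted plain or guarded term $s'$ decodes to a $\Sigma$-term $s$. Each chain consisting of $\mathit{end}_\tau$, steps $j_m,\dots,j_1$ and $\mathit{start}_\tau$ is replaced by

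$$g\big(P(n^0+n^{j_1}+\dots+n^{j_m})\big),$$

filled with the decodings of its filler arguments. By construction, $\mu(s)=\rho(\mu'(s'))$.

The decoded fillers have guards at their roots. Hence the scope of this occurrence of $g$ is exactly the displayed instance, and its counts lie in $S_g$. Conversely, every normal term that satisfies its low guards is a decoding: write each exponent vector in the displayed form and distribute the fillers accordingly.

Each symbol of $\Sigma'$ contributes a fixed vector of old symbols to the decoding. An old symbol contributes itself, and $\mathit{start}_\tau$ contributes nothing. The symbol $\mathit{step}_{\tau,j}$ contributes the symbols of all $C_i^{n^j_i}$, and $\mathit{end}_\tau$ contributes those of $g(P(n^0))$. This defines a linear map $\kappa\colon\mathbb N^{\Sigma'}\to\mathbb N^\Sigma$.

The contributed symbols lie below the same remaining guards as the symbol that contributes them. So $\kappa$ maps the counts in the scope of a remaining guard $g'$ in $s'$ to its counts in $s$. Assign to $g'$ the Presburger-definable set $\kappa^{-1}(S_{g'})$. Then $s'$ is admissible iff $s$ is.

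It follows that the span for $\Sigma$ is the image under $\rho$ of the span for $\Sigma'$. The latter signature has one level fewer, so its span is computable by induction. ∎

**Proof of Theorem 1 and Corollary 1.** Apply Proposition 3, and compute a basis $u_1,\dots,u_m$ of the span by Theorem 2. The specification is met iff $\ell_Q(u_i)=0$ for all $i$. This proves the theorem. It also proves item 4, since these equations are linear in the coefficients of $Q$.

For item 1, there is a stable model iff $\top\Rightarrow1=0$ is not met. For item 2, test $\neg\varphi\Rightarrow1=0$.

For item 3, rename the symbols of the two programs apart and add unused parameters if necessary. The stable models of their union are the unions of a stable model of each. Let $\chi$ be the conjunction of the formulas $\forall Y(p(Y)\leftrightarrow p'(Y))$ and $\forall Y(\mathit{def}(x(Y))\vee\mathit{def}(x'(Y))\to x(Y)=x'(Y))$ for the given symbols. Let $Q$ be the difference of the outputs. ∎

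**Proof of Theorem 3.** By the unsolvability of Hilbert's tenth problem [22], it is undecidable whether a system $E$ of linear equations and equations $z_j=x_jy_j$, for $1\le j\le k$ with $k\geq1$, has a solution in positive integers. We construct a set $\Gamma$ of base formulas that has a stable model on some hierarchy iff $E$ is solvable.

An input sentence in $\Gamma$ requires the hierarchy to be flat. The variables $P$ and $P'$ range over leaves, and symbols without an argument refer to the root. Other ground variables are irrelevant and are left undefined. We use propositions $m_0,m_1^+,m_1^-,\dots,m_k^+,m_k^-$, called *modes*.

*Guessing.* Include the facts $\mathit{def}(u)$, for each unknown $u$ of $E$ and for two further root variables $b$ and $\theta$, and the facts $\mathit{def}(w(P))$. Include choices $a_j(P)\vee\neg a_j(P)$ for each $j$ and $\mathit{pad}_m(P)\vee\neg\mathit{pad}_m(P)$ for each mode $m$. Let $A_j$ and $D_m$ be the chosen sets of leaves, and write $w(\cdot)$ for total weight. Under double negation, require the following:

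- all numeric values are positive, and the linear equations of $E$ hold;
- the leaves in each $D_m$ have weight 1 and belong to no $A_j$;
- $|A_j|=y_j$ and $w(A_j)=z_j$;
- $|D_{m_0}|=\theta-1$, $\ |D_{m_j^+}|=\theta-x_j$ and $|D_{m_j^-}|=\theta-z_j+x_j$.

These are base formulas. By persistence, their double negations depend only on $t$, under any aggregate semantics.

*Testing.* To each mode $m$ we associate a family $\mathcal H_m$ of sets of leaves:

$$\begin{aligned}
\mathcal H_{m_0}&=\{H:H\subseteq D_{m_0}\},\\
\mathcal H_{m_j^+}&=\{D_{m_j^+}\cup\{v\}:v\in A_j\},\\
\mathcal H_{m_j^-}&=\{D_{m_j^-}\cup(A_j\setminus\{v\}):v\in A_j\}.
\end{aligned}$$

Introduce a predicate $\mathit{in}$ and a proposition $\mathit{sat}$, and abbreviate $\mathit{in}(P)\to\mathit{sat}$ by $\mathit{out}(P)$. Let $\eta_{m_0}$ be $\forall P(\mathit{pad}_{m_0}(P)\vee\mathit{out}(P))$. For $m=m_j^\pm$, let $\eta_m$ be

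$$\exists P'\Big(a_j(P')\wedge\forall P\big((\gamma\wedge\mathit{in}(P))\vee(\neg\gamma\wedge\mathit{out}(P))\big)\Big).$$

Here $\gamma$ is $\mathit{pad}_m(P)\vee P=P'$ for $m_j^+$, and $\mathit{pad}_m(P)\vee(a_j(P)\wedge P\ne P')$ for $m_j^-$.

Let $c$ be the atom $\mathit{sum}\{w(P):\mathit{in}(P)\}\ge b$. Add the following formulas, for all modes $m$ unless stated otherwise:

$$\neg\neg\mathit{sat},\qquad \mathit{sat}\to m,\qquad\mathit{sat}\to\forall P\,\mathit{in}(P),\qquad\textstyle\bigvee_m m,$$

$$m\to\eta_m,\qquad m_0\to c,\qquad m\wedge c\to\mathit{sat}\quad(m\ne m_0).$$

*Stability.* Let $t\models\Gamma$. Then $t$ makes $\mathit{sat}$, all modes, all atoms $\mathit{in}(P)$ and $c$ true. Let $\sigma$ be the total weight of the leaves. Call a number $s$ *accepted* if $(s,\sigma,t(b))\in F$.

Any model $\langle h,t\rangle$ of $\Gamma$ agrees with $t$ on all guessed symbols, and so is positive for $c$. If $h$ contains $\mathit{sat}$, then $h=t$.

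Suppose that $h$ does not contain $\mathit{sat}$, and let $H$ be the set of leaves at which $h$ makes $\mathit{in}$ true. Then $\mathit{out}(P)$ holds iff $P\notin H$. Hence $\eta_m$ holds iff $H\in\mathcal H_m$. Also, $c$ holds iff $w(H)$ is accepted. So $h$ contains a mode $m$ with $H\in\mathcal H_m$, where $w(H)$ is accepted if $m=m_0$ and is not accepted otherwise.

Conversely, any such $m$ and $H$ give a model $\langle h,t\rangle$ with $h\subsetneq t$: keep the guessed symbols, the single mode $m$, and $\mathit{in}$ on $H$.

The subsets of $D_{m_0}$ have weights $0,\dots,\theta-1$. The two sets associated with $v\in A_j$ have weights $\theta+(w(v)-x_j)$ and $\theta-(w(v)-x_j)$. Therefore $t$ is stable iff

- (a) no number below $\theta$ is accepted, and
- (b) both numbers $\theta\pm(w(v)-x_j)$ are accepted, for all $j$ and all $v\in A_j$.

If $t$ is stable, (a) and (b) force $w(v)=x_j$ throughout $A_j$. Then $z_j=w(A_j)=x_jy_j$, so $E$ is solvable.

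Now take a solution of $E$ and a triple $(s_0,\sigma_0,b_0)\in F$ with $s_0<\sigma_0$. Put $K=\sum_jz_j$, $\sigma=K\sigma_0$ and $b=Kb_0$. Since $(Ks_0,\sigma,b)\in F$, there is a least $\theta$ with $(\theta,\sigma,b)\in F$. It satisfies

$$K\le b\le\theta\le Ks_0\le\sigma-K.$$

Take disjoint sets $A_j$ of $y_j$ leaves of weight $x_j$, and $\sigma-K$ further leaves of weight 1. The total weight is $\sigma\ge b$. Since $x_j\le z_j\le K$, the required size of each $D_m$ lies between $0$ and $\theta$. So these sets, which may overlap, can be chosen among the further leaves.

Make $\mathit{sat}$, all modes and all atoms $\mathit{in}(P)$ true. The resulting valuation satisfies $\Gamma$, and (a) and (b) hold by the choice of $\theta$. Hence it is stable. ∎

**Proof of Proposition 5.** Let $q=\sum_u d_u u$ be an integer polynomial, where $u$ ranges over monomials in $n_1,\dots,n_k$. Use leaf labels $a_1,\dots,a_k$, and let $n_j$ be the number of leaves labelled $a_j$. Build each required monomial one factor at a time, with one rule per symbol:

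$$f_1(X):=\mathit{sum}\{1:Y=X\},\qquad f_{un_j}(X):=\mathit{sum}\{f_u(Y):a_j(Y)\}.$$

These equations give $f_u$ the value $u(n_1,\dots,n_k)$ at every node. Add the circular rule

$$z(X):=\mathit{sum}\{z(Y):Y=X\}+\sum_u\mathit{sum}\{d_u\cdot f_u(Y):Y=X\}.$$

Under the definedness semantics, every sum is defined in every interpretation. Each assignment therefore forces its left side to be defined in $h$, so all models have $h=t$. The stable models are thus exactly the integer solutions of the equations. A solution exists iff $q(n_1,\dots,n_k)=0$. Whether this happens for some natural numbers $n_1,\dots,n_k$ is undecidable [22]. ∎
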